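# A Short Proof of the Estimation Bounds for the Dynamic Factor Augmented Regression Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the estimation bounds of Zou [2023] for factor-augmented sparse regression with dependent noise. The existing argument compares the estimated factors and idiosyncratic components with the true ones. We use instead that removing the leading principal components multiplies the design by a matrix of bounded $\ell_1$ and $\ell_\infty$ operator norm. The noise bound and the restricted eigenvalue condition then pass directly from the raw design, whose rows are independent, to the estimated one. A single matrix identity controls the remaining bias. The proof needs weaker assumptions on the noise and gives slightly better rates.

# Chapter 1. Introduction

## 1.1 Background

When many covariates move together, as macroeconomic series do, it is natural to split the $n\times d$ design into a low-rank part and a remainder, and to let both explain the response:

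$$X=FB^\top+U,\qquad Y=F\gamma^*+U\beta^*+e .$$

Kneip and Sarda [2011] studied regressions of this kind. Fan et al. [2023] estimate $F$ and $U$ by principal components, apply the LASSO to the residual matrix $\hat U$, and obtain rates for i.i.d. sub-Gaussian noise. Zou [2023] allows the noise to be serially dependent. The main result of that work, Theorem 2.3, says that if $\beta^*$ has $s$ nonzero entries and $s(1/d+\log d/n)\to0$, then a suitably tuned LASSO satisfies

$$|\hat\beta_\lambda-\beta^*|_2=O_{\mathbb P}\left(\sqrt{\frac{s(\log d)^{1+2\nu}}{n}}+\frac{\mathcal V_{n,d}|\varphi^*|_2\sqrt s}{n}\right),\qquad \mathcal V_{n,d}=\frac nd+\sqrt{\frac{\log d}{n}}+\sqrt{\frac{n\log d}{d}}. \tag{1.1}$$

Here $\varphi^*=\gamma^*-B^\top\beta^*$, and $\nu\ge0$ describes the growth of the moments of the noise. A companion result, Theorem 2.2 there, treats $\hat\gamma$.

The existing proof views $\hat U$ as a perturbation of $U$. It combines an exponential inequality of Wu and Wu [2016] with bounds on $\hat U^\top\hat U-U^\top U$, $(\hat U-U)^\top e$ and $\hat U^\top F$ quoted from Fan et al. [2023]. Their analysis in turn starts from consistency rates for the estimated factors and loadings, taken from Wang and Fan [2017].

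Related estimators have shorter analyses. Ćevid et al. [2020] shrink the singular values of $X$ without estimating the factors, and Babii et al. [2026] treat a factor-augmented sparse-group LASSO. Their main theorems assume sub-Gaussian noise and a condition of restricted eigenvalue type on the transformed design, so they do not give (1.1). Guo et al. [2022] verify such a condition for the PCA-adjusted design.

## 1.2 Contribution

We prove both theorems of Zou [2023] without bounding the estimation error of $F$, $B$ or $U$. We write $\hat U=X(I_d-R)$, where $R$ projects onto the leading right singular vectors of $X$. This representation appears in Kneip and Sarda [2011], as does the observation that strong principal directions have coordinates of order $d^{-1/2}$. The simplification comes from using it in the following way.

1. For every vector $z$ we have $|\hat U^\top z|_\infty\le O_{\mathbb P}(1)\,|X^\top z|_\infty$. The dependence of the noise therefore never interacts with the principal components.
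2. The restricted eigenvalue condition for $\hat U$ follows by evaluating a lower bound for $|Xv|_2$ at $v-Rv$.
3. The bias $\hat U^\top F$ is controlled by item 1 and one identity, (2.4) below.

As a by-product, the factor $(\log d)^{1+2\nu}$ in (1.1) becomes $\log d$, the middle term of $\mathcal V_{n,d}$ disappears, and four moments of the noise suffice. We use no result from the literature on factor models or time series. Beyond elementary probability and linear algebra, we quote only the two textbook facts in Section 1.4.

## 1.3 Structure

Section 2.1 treats the design and its principal components. Section 2.2 treats the noise and proves the two theorems. Chapter 3 compares the statements with those of Zou [2023].

## 1.4 Notation

We write $|v|_q$ for the $\ell_q$ norm of a vector. For a matrix $A$, the symbols $|A|_2$, $|A|_{\mathbb F}$, $|A|_{\max}$ and $|A|_1$ denote the spectral norm, the Frobenius norm, the largest absolute entry and the largest absolute column sum. Its $j$-th column is $A_j$ and its $k$-th largest singular value is $\sigma_k(A)$. The $L^q$ and sub-Gaussian norms are $\|\cdot\|_q$ and $\|\cdot\|_{\psi_2}$. For a random vector, the latter is the supremum over unit directions.

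Limits are taken as $n\to\infty$, with $K$ fixed and $d=d_n\ge\max(K,2)$. Positive constants $c,C$ depend only on $K$ and the constants in the assumptions, and may change from line to line. We abbreviate $a=O_{\mathbb P}(b)$ to $a\lesssim b$.

**Fact A** [Vershynin, 2018, Theorem 4.6.1]. An $n\times d$ matrix with independent, centered, isotropic rows of bounded sub-Gaussian norm has spectral norm $O_{\mathbb P}(\sqrt n+\sqrt d)$.

**Fact B** (symmetrization and contraction) [Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12]. If $x_1,\dots,x_n$ are independent integrable random vectors and $\zeta_1,\dots,\zeta_n$ are i.i.d. symmetric signs independent of them, then

$$\mathbb E\sup_{|v|_1\le1}\Big|\sum_{t}\big(|x_t^\top v|-\mathbb E|x_t^\top v|\big)\Big|\le4\,\mathbb E\Big|\sum_t\zeta_tx_t\Big|_\infty .$$

# Chapter 2. Dynamic Factor Augmented Regression Model

The observations are

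$$x_t=Bf_t+u_t,\qquad Y_t=f_t^\top\gamma^*+u_t^\top\beta^*+e_t,\qquad t=1,\dots,n.$$

The pairs $(f_t,u_t)\in\mathbb R^K\times\mathbb R^d$ are i.i.d. As usual in a factor model, $f_t$ and $u_t$ are centered and uncorrelated, $\mathrm{Cov}(f_t)=I_K$, and $\Lambda=B^\top B$ is diagonal. Put $\Sigma=\mathrm{Cov}(u_t)$. The matrices $X,F,U$ have rows $x_t^\top,f_t^\top,u_t^\top$.

## 2.1 Factor Estimation

Let the columns of $\hat F/\sqrt n$ be $K$ leading orthonormal eigenvectors of $XX^\top$, and put

$$P=n^{-1}\hat F\hat F^\top,\qquad \hat U=(I_n-P)X .$$

**Assumption 2.1** (Factors). $\|f_t\|_{\psi_2}\le C$.

**Assumption 2.2** (Factor Loadings). $cd\,I_K\preceq\Lambda\preceq Cd\,I_K$ and $|B|_{\max}\le C$.

**Assumption 2.3** (Idiosyncratic Error). $\|u_t\|_{\psi_2}\le C$, $\Sigma\succeq cI_d$, $|\Sigma|_1\le C$, and $\mathbb E(|u_t|_2^2-\operatorname{tr}\Sigma)^4\le Cd^2$.

These are the conditions of Zou [2023], except that we omit the lower bound on $\mathrm{Var}(u_{tk}u_{t\ell})$. They imply $\max_j\|x_{tj}\|_{\psi_2}\le C$ and $|\Sigma|_2\le C$.

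The first lemma is deterministic. Define

$$\sigma=\sigma_K(X),\qquad M=\max_j|X_j|_2,\qquad L=M\sqrt d/\sigma ,$$

and let $R$ be the orthogonal projection onto the $K$ right singular vectors of $X$ that correspond to $\hat F$.

**Lemma 2.1.** *If $\sigma>0$, then $\hat U=X(I_d-R)$, and for all $v\in\mathbb R^d$ and $z\in\mathbb R^n$,*

$$|Rv|_2\le\frac{L}{\sqrt d}|v|_1,\qquad |Rv|_1\le L|v|_1, \tag{2.1}$$

$$|\hat U^\top z|_\infty\le(1+L)|X^\top z|_\infty,\qquad |Pz|_2\le|X^\top z|_2/\sigma. \tag{2.2}$$

*Proof of Lemma 2.1.* The singular value decomposition gives $PX=XR$, $\sigma|Rv|_2\le|Xv|_2$ and $\sigma|Pz|_2\le|X^\top z|_2$. Since $|Xv|_2\le M|v|_1$ and $|Rv|_1\le\sqrt d\,|Rv|_2$, we get (2.1). As $R$ is symmetric, its $\ell_\infty$ operator norm equals its $\ell_1$ operator norm, which is at most $L$. Apply this to $\hat U^\top z=(I_d-R)X^\top z$. ∎

We bound maxima with the next lemma. Its two cases are martingale forms of the classical inequalities of Nemirovski (see Dümbgen et al. [2010]) and Bernstein.

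**Lemma 2.2.** *Let $Z_1,\dots,Z_n\in\mathbb R^m$ be adapted to a filtration with conditional expectations $\mathbb E_t$, and let $\log(2m)\le n$. Suppose that, for some $A>0$, either*

*(a) $\mathbb E|Z_t|_\infty^2\le A^2$ for all $t$, or*

*(b) $\mathbb E_{t-1}\exp(|Z_{tj}|/A)\le2$ for all $t,j$.*

*Then $\mathbb E\big|\sum_t(Z_t-\mathbb E_{t-1}Z_t)\big|_\infty\le4A\sqrt{n\log(2m)}$.*

*Proof of Lemma 2.2.* By convexity, $D_t=Z_t-\mathbb E_{t-1}Z_t$ satisfies the same hypothesis with $2A$ in place of $A$. Put $\theta=\sqrt{\log(2m)/n}\,/(2A)$ and

$$\Phi(v)=\theta^{-1}\log\sum_j(e^{\theta v_j}+e^{-\theta v_j})\ge|v|_\infty .$$

It suffices to show that $\mathbb E\Phi(\sum_tD_t)\le\theta^{-1}\log(2m)+4A^2n\theta$.

In case (a), the Hessian satisfies $z^\top\nabla^2\Phi\,z\le\theta|z|_\infty^2$. By Taylor's formula, adding $D_t$ to the partial sum raises $\mathbb E\Phi$ by at most $2A^2\theta$, because the linear term has mean zero.

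In case (b), use $e^{\alpha y}\le1+\alpha y+\alpha^2(e^{|y|}-1)$ for $|\alpha|\le1$ to get $\mathbb E_{t-1}e^{\pm\theta D_{tj}}\le1+4A^2\theta^2$. Iterate over $t$ and apply Jensen's inequality to the logarithm. ∎

The following estimates concern the raw design only. Put $N=XU^\top-(\operatorname{tr}\Sigma)I_n$.

**Lemma 2.3.** *Under Assumptions 2.1–2.3:*

*(i) $|U|_2\lesssim\sqrt n+\sqrt d$, and $\sigma\ge c\sqrt{nd}$ with probability tending to one.*

*(ii) $|NX|_2\lesssim n\sqrt d\,(\sqrt n+\sqrt d)$.*

*If also $\log d=o(n)$, then:*

*(iii) $M\lesssim\sqrt n$, $L\lesssim1$, and $|X^\top UB|_{\max}\lesssim n+\sqrt{nd\log d}$.*

*(iv) There are a constant $\kappa>0$ and a random variable $0\le\eta\lesssim\sqrt{\log d/n}$ such that*

$$n^{-1/2}|Xv|_2\ge\kappa|v|_2-\eta|v|_1\qquad\text{for all }v\in\mathbb R^d. \tag{2.3}$$

*Proof of Lemma 2.3.* (i) The first claim is Fact A for $U\Sigma^{-1/2}$. The rows of $XB/d$ are i.i.d. in $\mathbb R^K$, with bounded fourth moments and covariance $(\Lambda^2+B^\top\Sigma B)/d^2\succeq cI_K$. Chebyshev's inequality for the $K^2$ entries of the Gram matrix gives $\sigma_K(XB)\ge cd\sqrt n$ with probability tending to one. Now use $\sigma_K(XB)\le\sigma|B|_2$.

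(ii) Every entry of $N$ satisfies $\mathbb EN_{rt}^4\le Cd^2$. For $r\ne t$, conditioning on $x_r$ gives $\mathbb E(x_r^\top u_t)^4\le C\,\mathbb E|x_r|_2^4\le Cd^2$. On the diagonal, apply the Cauchy–Schwarz inequality and Assumption 2.3 to

$$N_{tt}=f_t^\top B^\top u_t+(|u_t|_2^2-\operatorname{tr}\Sigma).$$

Hence $\mathbb E|N|_{\mathbb F}^2\le Cn^2d$.

Row $r$ of $NF$ is $\sum_tN_{rt}f_t^\top$. Given $(f_r,u_r)$, the terms with $t\neq r$ are independent, and they are centered because $\mathbb Eu_tf_t^\top=0$. So all $n$ terms are orthogonal in $L^2$. Each has second moment at most $Cd$, whence $\mathbb E|NF|_{\mathbb F}^2\le Cn^2d$. Finally, $|NX|_2\le|NF|_2|B|_2+|N|_2|U|_2$.

(iii) The variables $x_{tj}^2$ and $x_{tj}(B^\top u_t)_k/\sqrt d$ are products of two variables of bounded sub-Gaussian norm, so Lemma 2.2(b) applies with $A=C$. Their means are controlled by $\mathbb Ex_{tj}^2\le C$ and

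$$|\mathbb Ex_tu_t^\top B|_{\max}=|\Sigma B|_{\max}\le|\Sigma|_1|B|_{\max}\le C.$$

This gives the bounds on $M$ and $X^\top UB$. The bound on $L$ then follows from (i).

(iv) We bound a first absolute moment from below, in the spirit of the small-ball method of Koltchinskii and Mendelson [2015]. For $w=x_t^\top v$ we have $\|w\|_2^2=|B^\top v|_2^2+v^\top\Sigma v$, and therefore

$$\|w\|_4\le C(|B^\top v|_2+|v|_2)\le C\|w\|_2 .$$

Hölder's inequality $\|w\|_2^3\le\|w\|_1\|w\|_4^2$ now gives $\mathbb E|w|\ge\kappa|v|_2$. Let $n\eta$ be the supremum in Fact B. Then $\mathbb E\eta\le C\sqrt{\log d/n}$ by Fact B and Lemma 2.2(b), and

$$n^{-1/2}|Xv|_2\ge n^{-1}\sum_t|x_t^\top v|\ge\kappa|v|_2-\eta|v|_1 .\qquad∎$$

From now on we work on the event $\sigma\ge c\sqrt{nd}$.

## 2.2 Estimation of Regression Parameters

### 2.2.1 LASSO estimator

With $\tilde Y=(I_n-P)Y$ and $\lambda>0$, the estimators are

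$$\hat\beta_\lambda\in\arg\min_{\beta}\Big\{\frac1{2n}|\tilde Y-\hat U\beta|_2^2+\lambda|\beta|_1\Big\},\qquad\hat\gamma=n^{-1}\hat F^\top Y .$$

Let $\mathcal S$ be the support of $\beta^*$ and let $s=|\mathcal S|$. Define

$$\mathcal C(\mathcal S,3)=\{v:|v_{\mathcal S^c}|_1\le3|v_{\mathcal S}|_1\},\qquad\lambda_0=\frac2n|\hat U^\top(\tilde Y-\hat U\beta^*)|_\infty .$$

### 2.2.2 Dependence Measure

The noise is a causal process $e_t=g(\dots,\varepsilon_{t-1},\varepsilon_t)$, where the triples $(f_t,u_t,\varepsilon_t)$, $t\in\mathbb Z$, are i.i.d. The components of a triple may depend on each other. This includes noise independent of $(F,U)$, as in the model of Zou [2023, Chapter 1], and it also allows noise that is only uncorrelated with the design.

Following Wu [2005], put $\delta_{k,q}=\|e_t-e_t^{(k)}\|_q$, where $e_t^{(k)}$ is $e_t$ with $\varepsilon_{t-k}$ replaced by a copy independent of everything else.

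**Assumption 2.4** (Dependent Noise). $\mathbb Ee_t=0$, $\mathbb Ee_tf_t=0$, $\mathbb Ee_tu_t=0$, and $\|e_t\|_4+\sum_{k\ge0}\delta_{k,2}\le C$.

Zou [2023] requires all moments of $e_t$, together with $\sum_{k\ge m}\delta_{k,q}\le Cq^\nu\rho^m$ for some $\rho<1$ and all $q\ge2$, $m\ge0$. Our last condition is weaker.

**Lemma 2.4.** *Under Assumptions 2.1–2.4, $|X^\top e|_2\lesssim\sqrt{nd}$. If $\log d=o(n)$, then also $|X^\top e|_\infty\lesssim\sqrt{n\log d}$.*

*Proof of Lemma 2.4.* We use martingale projections and coupling, as in Wu [2005]. Let $\mathbb E_t$ condition on the triples up to time $t$, and put

$$D_{t,k}=(\mathbb E_{t-k}-\mathbb E_{t-k-1})(x_te_t).$$

Since $\mathbb Ex_te_t=0$, reverse martingale convergence and the zero–one law give $x_te_t=\sum_{k\ge0}D_{t,k}$ in $L^2$. For fixed $k$, the $D_{t,k}$ are martingale differences in $t$.

For $k\ge1$ we have $D_{t,k}=\mathbb E_{t-k}[x_t(e_t-e_t^{(k)})]$, and $x_t$ is independent of the conditioning variables. The conditional Cauchy–Schwarz inequality gives

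$$|D_{t,k}|_\infty^2\le\max_j\mathbb Ex_{tj}^2\cdot\mathbb E_{t-k}(e_t-e_t^{(k)})^2,\qquad\text{so}\qquad\mathbb E|D_{t,k}|_\infty^2\le C\delta_{k,2}^2 .$$

Also $\mathbb E|D_{t,0}|_2^2\le\mathbb E|x_te_t|_2^2\le Cd$. Orthogonality in $t$ and the triangle inequality in $k$ prove the first claim.

For the second claim, Lemma 2.2(a) gives $\mathbb E|\sum_tD_{t,k}|_\infty\le C\delta_{k,2}\sqrt{n\log d}$ for $k\ge1$, and these bounds are summable. For $k=0$, split

$$x_{tj}e_t=x_{tj}e_t\,\mathbb I\{|x_{tj}|\le|e_t|\}+x_{tj}e_t\,\mathbb I\{|x_{tj}|>|e_t|\}.$$

The first part is bounded by $e_t^2$ for all $j$, so Lemma 2.2(a) applies to it. The second is bounded by $x_{tj}^2$, which is independent of the past, so Lemma 2.2(b) applies. Hence $\mathbb E|\sum_tD_{t,0}|_\infty\le C\sqrt{n\log d}$. ∎

**Remark 2.1.** If $e$ is independent of $X$, the lemma is immediate. Given $e$, each $X_j^\top e$ has sub-Gaussian norm at most $C|e|_2\lesssim\sqrt n$. In that case both theorems below need only $\mathbb Ee_t^2\le C$, whatever the serial dependence.

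### 2.2.3 Estimation Error

It remains to bound the effect of the part of $F$ that the principal components miss. Put

$$\mathcal W_{n,d}=\frac nd+\sqrt{\frac{n\log d}{d}}\le\mathcal V_{n,d}.$$

We use the fact, familiar from Connor and Korajczyk [1986], that subtracting a multiple of the identity from $XX^\top$ leaves its eigenvectors unchanged.

**Lemma 2.5.** *Under Assumptions 2.1–2.3, if $d\to\infty$ and $\log d=o(n)$, then $|\hat U^\top F|_{\max}\lesssim\mathcal W_{n,d}$.*

*Proof of Lemma 2.5.* Multiply $XX^\top-(\operatorname{tr}\Sigma)I_n=XBF^\top+N$ by $I_n-P$ on the left and by $P$ on the right. The left side vanishes, so

$$\hat UB\,(PF)^\top=-(I_n-P)NP. \tag{2.4}$$

Weyl's inequality gives $\sigma=\sigma_K(PX)\le\sigma_K(PF)|B|_2+|U|_2$. By Lemma 2.3(i), $|U|_2=o_{\mathbb P}(\sqrt{nd})$, so $\sigma_K(PF)\ge c\sqrt n$ with probability tending to one. Hence (2.4), the second bound in (2.2), and Lemma 2.3(ii) give

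$$|\hat UB|_2\le\frac{|NP|_2}{\sigma_K(PF)}\le\frac{|NX|_2}{\sigma\cdot\sigma_K(PF)}\lesssim\sqrt n+\sqrt d .$$

Since $F\Lambda=XB-UB$ and $\hat U^\top X=X^\top\hat U$, we have $\hat U^\top F\Lambda=X^\top\hat UB-\hat U^\top UB$. By the first bound in (2.2) and Lemma 2.3(iii),

$$|\hat U^\top F\Lambda|_{\max}\le M|\hat UB|_2+(1+L)|X^\top UB|_{\max}\lesssim n+\sqrt{nd\log d}.$$

The claim follows because $\Lambda$ is diagonal with diagonal entries at least $cd$. ∎

We can now prove the two theorems. Let $V$ be the diagonal matrix of the $K$ largest eigenvalues of $n^{-1}XX^\top$, and let $H=n^{-1}V^{-1}\hat F^\top F\Lambda$.

**Theorem 2.1.** *Under Assumptions 2.1–2.4,*

$$|\hat\gamma-H\gamma^*|_2=O_{\mathbb P}\left\{\frac1{\sqrt n}+\Big(\frac1{\sqrt n}+\frac1{\sqrt d}\Big)\big(|\varphi^*|_2+|\beta^*|_1\big)\right\}.$$

*Proof of Theorem 2.1.* As in Bai [2003], start from the eigenvector equation $\hat F^\top=(nV)^{-1}\hat F^\top XX^\top$. With $F\Lambda=XB-UB$, it gives

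$$\hat\gamma-H\gamma^*=(nV)^{-1}\hat F^\top\big\{X(n^{-1}X^\top Y-B\gamma^*)+UB\gamma^*\big\}.$$

The matrices $(nV)^{-1}\hat F^\top X$ and $(nV)^{-1}\hat F^\top$ have spectral norms $\sqrt n/\sigma$ and $\sqrt n/\sigma^2$. Also $\mathbb E|UB\gamma^*|_2^2\le Cnd|\gamma^*|_2^2$. Therefore

$$|\hat\gamma-H\gamma^*|_2\lesssim d^{-1/2}\big(|n^{-1}X^\top Y-B\gamma^*|_2+|\gamma^*|_2\big).$$

Put $a=|\gamma^*|_2+|\beta^*|_2$. The vectors $x_t(Y_t-e_t)$ are i.i.d., with mean $B\gamma^*+\Sigma\beta^*$ and expected squared norm at most $Cda^2$. Chebyshev's inequality and Lemma 2.4 give

$$|n^{-1}X^\top Y-B\gamma^*|_2\lesssim a+(1+a)\sqrt{d/n}.$$

Finally, $a\le|\varphi^*|_2+C|\beta^*|_1$ because $|B|_{\max}\le C$. ∎

**Theorem 2.2.** *Suppose that Assumptions 2.1–2.4 hold and that $s(1/d+\log d/n)\to0$. Put*

$$r_n=\sqrt{\frac{\log d}{n}}+\frac{\mathcal W_{n,d}|\varphi^*|_2}{n}.$$

*(i) For every positive $\lambda\ge\lambda_0$ we have $\hat\beta_\lambda-\beta^*\in\mathcal C(\mathcal S,3)$. With probability tending to one, $|\hat\beta_\lambda-\beta^*|_2\le C\lambda\sqrt s$ for all such $\lambda$.*

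*(ii) If $s\ge1$, then $\lambda_0=O_{\mathbb P}(r_n)$.*

*Consequently, if $\lambda_0\le\lambda\lesssim\lambda_0+r_n$, then*

$$|\hat\beta_\lambda-\beta^*|_2=O_{\mathbb P}\left(\sqrt{\frac{s\log d}{n}}+\frac{\mathcal W_{n,d}|\varphi^*|_2\sqrt s}{n}\right). \tag{2.5}$$

*Proof of Theorem 2.2.* (i) Let $\Delta=\hat\beta_\lambda-\beta^*$. Comparing the objective at $\hat\beta_\lambda$ and at $\beta^*$, as in Bickel et al. [2009], gives the deterministic inequality

$$n^{-1}|\hat U\Delta|_2^2\le\lambda_0|\Delta|_1+2\lambda\big(|\Delta_{\mathcal S}|_1-|\Delta_{\mathcal S^c}|_1\big)\le\lambda\big(3|\Delta_{\mathcal S}|_1-|\Delta_{\mathcal S^c}|_1\big). \tag{2.6}$$

Thus $\Delta\in\mathcal C(\mathcal S,3)$. If $s=0$, this forces $\Delta=0$. So assume $s\ge1$, in which case $d\to\infty$ and $\log d=o(n)$.

Apply (2.3) to $v-Rv$ and use (2.1). For every $v\in\mathbb R^d$,

$$n^{-1/2}|\hat Uv|_2=n^{-1/2}|X(v-Rv)|_2\ge\kappa|v|_2-\Big\{\frac{\kappa L}{\sqrt d}+(1+L)\eta\Big\}|v|_1 .$$

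By Lemma 2.3, the term in braces is $O_{\mathbb P}(d^{-1/2}+\sqrt{\log d/n})=o_{\mathbb P}(s^{-1/2})$. On the cone, $|v|_1\le4\sqrt s\,|v|_2$. So, with probability tending to one, $n^{-1/2}|\hat Uv|_2\ge\kappa|v|_2/2$ on the whole cone. Then (2.6) gives $\kappa^2|\Delta|_2^2/4\le3\lambda\sqrt s\,|\Delta|_2$, which proves (i).

(ii) Since $Y=X\beta^*+F\varphi^*+e$, we have $\hat U^\top(\tilde Y-\hat U\beta^*)=\hat U^\top e+\hat U^\top F\varphi^*$. By (2.2) and Lemmas 2.3(iii), 2.4 and 2.5,

$$\frac{n\lambda_0}{2}\le(1+L)|X^\top e|_\infty+\sqrt K\,|\hat U^\top F|_{\max}|\varphi^*|_2\lesssim nr_n .\qquad∎$$

# Chapter 3. Conclusion and Discussion

Since $\nu\ge0$ and $\mathcal W_{n,d}\le\mathcal V_{n,d}$, the bound (2.5) implies (1.1). It holds under the same sparsity condition, with no further relation between $n$ and $d$ and no bound on $\varphi^*$. The suitable tuning in (1.1) is made explicit by $\lambda_0\le\lambda\lesssim\lambda_0+r_n$, which includes the constant multiples of $\lambda_0$ used by Fan et al. [2023]. Our cone is also theirs: the factor 3 is missing from the definition of $\mathcal C(\mathcal S,3)$ printed in Zou [2023].

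Two further points concern how the original statements must be read. For both, take $K=1$, independent standard Gaussian $f_t$ and $u_t$, $B=(0,1,\dots,1)^\top$, $\gamma^*=0$ and $\beta^*=(b,0,\dots,0)^\top$, so that $\varphi^*=0$.

**The joint law of noise and design.** Some joint structure, such as independence or the more general one in Section 2.2.2, is necessary. Let $e_t=\zeta u_{t1}$ for a single independent symmetric sign $\zeta$. This noise is i.i.d. standard Gaussian and uncorrelated with the design. Yet $(b,\zeta)=(2,1)$ and $(b,\zeta)=(4,-1)$ give the same data and the same $\lambda_0$, so consistency fails for at least one of these two values of $b$.

**The bound for $\hat\gamma$ when $s=1$.** Theorem 2.2 of Zou [2023] has $\sqrt{\log s/n}\,|\beta^*|_1$ where our Theorem 2.1 has $|\beta^*|_1/\sqrt n$. Our bound implies that one unless $s=1$ and the nonzero coefficient is unbounded. In that case $\log s$ has to be read as $\max(1,\log s)$.

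To see this, take $e=0$ in the example. Let $\hat w$ and $w$ be leading unit eigenvectors of $XX^\top$ and $XX^\top-U_1U_1^\top$. Comparing Rayleigh quotients gives $|\hat w^\top U_1|\ge|w^\top U_1|$, and $w^\top U_1$ is standard Gaussian because $w$ is independent of $U_1$. Hence $|\hat\gamma|=|b\,\hat w^\top U_1|/\sqrt n$ is not $O_{\mathbb P}(n^{-1/2}+|b|d^{-1/2})$ when $b\to\infty$ and $d/n\to\infty$.

Lemma 2.1 and identity (2.4) are deterministic, and probability enters the two theorems only through Lemmas 2.3 and 2.4 and the moment bounds in the proof of Theorem 2.1. An extension to serially dependent factors would therefore require only the corresponding estimates for the raw data.
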